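# Optimal linear tracking control of leader-follower multi-agent systems under noisy measurement: sharp depth bounds on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately first-order followers can track an active leader by linear control, when they measure only the relative positions of their neighbors in white noise and do not communicate. The leader's trajectory belongs to a known, otherwise arbitrary, $r$-dimensional affine family that is closed under translation. The mean square error is compared, at all large times, with the error $h(t)$ of one sensor that observes the leader directly. For fixed $r$, on every fixed digraph of bounded degree and depth $D$ with a globally reachable leader, the best ratio over all deterministic linear time-varying protocols lies between the orders $D/\log D$ and $D\log D/\log\log D$. Both orders are attained. The larger is the exact order on every tree, with one-way or two-way sensing, and the smaller is the exact order on an explicit family of degree four. It is also shown that mean square tracking is possible if and only if $h(t)\to0$.

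**Key words:** Multi-agent systems, leader-follower, measurement noise, performance limits, effective resistance.

## 1 Introduction

Leader-following coordination is a basic mechanism in vehicle platoons, robot formations and mobile sensor networks. In such systems most followers do not see the leader. They see their neighbors through noisy sensors, and whatever they learn about the leader reaches them through the motion of other agents.

Hong, Hu & Gao (2006) introduced distributed estimators for an active leader whose velocity is not measured. Decreasing gains were used against measurement noise by Huang & Manton (2009), Li & Zhang (2009) and Shang (2009). Hu & Feng (2010), the starting point of this paper, proved mean square tracking of an active leader on digraphs. Their velocity decomposition requires the unknown part of the leader's velocity to be a constant multiple of a known square integrable function. Later works obtained convergence rates (Chen et al., 2015; Cheng et al., 2015) and bounded tracking for general linear agents (Li & Li, 2020), for protocols of prescribed form.

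The effect of network size has been studied for time-invariant feedback on strings and lattices (Middleton & Braslavsky, 2010; Bamieh et al., 2012; Tegling et al., 2017), for homogeneous strings under bounded disturbances (Farnam & Sarlette, 2018), and for hierarchies of local estimators (Da Col & Rojas, 2026). When static relative measurements can be pooled, the optimal error is an effective resistance (Barooah & Hespanha, 2008). These works leave open how small the tracking error can be when the controllers may be heterogeneous, time-varying and of any order.

In this paper we answer this question for linear controllers, up to logarithmic factors on all bounded-degree digraphs and up to constant factors on all trees. Let the leader have $r$ unknown parameters, and let $c^*$ be the best asymptotic ratio between the worst follower's mean square error and that of a single direct observer. For a fixed digraph with a globally reachable leader, depth $D$, maximum degree $\Delta$ and largest effective resistance $R$ to the leader, we prove

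$$
c^*\le C\,r\,\frac{D\log D}{\log\log D},\qquad
c^*\ge\frac{D}{16\,r\Delta\log D},\qquad
c^*\ge\frac{R\log R}{80\,r\log\log R}.
$$

Here $C$ is an absolute constant and $D\ge3$. The lower bounds hold once $D$, respectively $R$, exceeds a threshold depending only on $r$. The bounds involve the leader only through $r$, so they apply equally to polynomial, oscillating and exponentially growing trajectories. The upper bound uses a common clock and a tree fixed at the design stage.

The followers in our protocol signal through their motion, an idea that goes back to Witsenhausen (1968). Nonlinear codes can relay a bit over $N$ noisy hops in time $O(N)$ (Rajagopalan & Schulman, 1994; Ling & Scarlett, 2021), and so can linear schemes with perfect feedback (Domanovitz et al., 2023). We construct a linear relay without feedback that computes all partial sums in time $O(N\log N)$. Its recursive grouping of hops resembles that of Ling & Scarlett (2021). The lower bounds rest on a rescaling identity satisfied by every linear protocol.

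Section 2 formulates the problem. Section 3 designs and analyzes the tracking control, and Section 4 proves the lower bounds. Section 5 gives examples, including the networks that attain the order $D/\log D$. Section 6 concludes.

The symbols $\mathbb E$ and $\operatorname{Var}$ denote expectation and variance, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. We write $A\preceq B$ if $B-A$ is positive semidefinite. Logarithms are natural unless a base is shown.

## 2 Problem formulation

### 2.1 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{0,1,\dots,n\}$, where $0$ is the leader. An arc $(i,j)$, with $i\ge1$, means that follower $i$ measures its neighbor $j$. We always assume that vertex $0$ is **globally reachable**, that is, every vertex has a directed path to $0$.

The **depth** of a vertex is the length of a shortest such path, and $D$ is the largest depth. The **degree** $\Delta$ is the largest number of arcs, of either direction, incident with one vertex.

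Replace every arc by a unit resistor, and let $R$ be the largest effective resistance between a follower and the leader (see Lyons & Peres, 2016). For $\lambda:\mathcal V\to\mathbb R$ put
$$\mathcal D(\lambda)=\sum_{(i,j)\in\mathcal E}(\lambda_i-\lambda_j)^2 .$$
The following facts are standard.

**Lemma 1.** *Let $o$ be a vertex at resistance $R$ from $0$, and let $v$ be the potential of the unit current from $o$ to $0$, with $v_0=0$ and $v_o=R$. Then $|v_i-v_j|\le1$ on every arc. For $0\le a<b\le R$, the function $\chi=\min\{\max\{v,a\},b\}$ satisfies $\mathcal D(\chi)\le b-a$.*

*Proof:* Kirchhoff's law gives $\sum_{\mathcal E}(\lambda_i-\lambda_j)(v_i-v_j)=\lambda_o-\lambda_0$ for every $\lambda$. All terms are nonnegative if $\lambda$ is a nondecreasing function of $v$. Indicators of superlevel sets of $v$ give the first claim, and $\lambda=\chi$ gives the second. ∎

### 2.2 Leader-following problem

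The leader's position is
$$x_0(t)=\bar x(t)+\phi(t)^T\theta ,\tag{1}$$
where $\theta\in\mathbb R^r$ is unknown and $\bar x$, $\phi=(\phi_1,\dots,\phi_r)^T$ are known $C^1$ functions on $[0,\infty)$. We assume only that $\phi_1\equiv1$ and that $\phi_1,\dots,\phi_r$ are linearly independent. The model of Hu & Feng (2010), $\dot x_0=\alpha\mathbf v_0$ with $\alpha$ and $\dot{\mathbf v}_0$ known, is the case $\phi=(1,\int_0^t\alpha)^T$. Subtracting $\bar x$ from all positions, we take $\bar x=0$.

The followers obey $\dot x_i=u_i$, with unknown initial positions. They measure
$$dz_{ij}=(x_i-x_j)\,dt+dw_{ij},\qquad (i,j)\in\mathcal E,\tag{2}$$
where the $w_{ij}$ are independent standard Brownian motions. Write $U_i=x_i-x_i(0)$ for the displacement and $e_i=x_i-x_0$ for the tracking error.

A **linear protocol** is a rule
$$U_i(t)=\bar U_i(t)+\sum_{j:(i,j)\in\mathcal E}\int_0^tK_{ij}(t,s)\,dz_{ij}(s),\tag{3}$$
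where $\bar U_i$ and $K_{ij}$ are deterministic and measurable, and $\bar U_i(t)$ and $\int_0^tK_{ij}(t,s)^2ds$ are locally bounded. The kernels may depend on $\mathcal G$ and $\phi$. The closed loop is a linear Volterra equation and has a unique solution. This class contains the protocol of Hu & Feng (2010) and, more generally, linear time-varying controllers of any order with locally bounded coefficients.

Let $\Gamma(t)=\int_0^t\phi\phi^Tds$, and fix $t_1$ with $\Gamma(t_1)$ positive definite. For $t\ge t_1$ define
$$h(t)=\phi(t)^T\Gamma(t)^{-1}\phi(t),\qquad \tau(t)=\int_{t_1}^th\,ds=\log\frac{\det\Gamma(t)}{\det\Gamma(t_1)} .$$
Thus $h(t)>0$ is the variance of the least squares estimate of $x_0(t)$ from one direct measurement channel. Since $\Gamma_{11}(t)=t$, we have $\tau(t)\to\infty$.

We call $\tau(t)-\tau(s)$ the **clock length** of $[s,t]$. The eigenvalues of $\Gamma(s)^{-1}\Gamma(t)$ are at least one, so
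$$\Gamma(t)\preceq e^{\tau(t)-\tau(s)}\,\Gamma(s),\qquad t\ge s\ge t_1.\tag{4}$$

The **optimal error constant** $c^*=c^*(\mathcal G,\phi)$ is the infimum of all $c$ for which some linear protocol achieves
$$\limsup_{t\to\infty}\ \max_i\frac{\mathbb E\,e_i(t)^2}{h(t)}\le c\quad\text{for every $\theta$ and all initial positions.}\tag{5}$$
Our objective is to determine $c^*$.

## 3 Distributed control of leader-follower system

The sum of the measurements along a path from a follower to the leader is a noisy measurement of that follower's own error. The followers will pass such sums along by additional motions. Large motions increase the tracking error directly, whereas small ones deliver the sums late. We therefore need a fast relay.

### 3.1 A linear relay for partial sums

Consider a line of nodes $0,\dots,N$. In a **transmission of length $E$**, node $k$ sends a centered Gaussian variable $y$, scaled to unit variance. After time $E$, node $k+1$ has $y$ plus an independent Gaussian error of variance $\operatorname{Var}(y)/E$. Variables of zero variance are not sent. A node makes one transmission at a time, and may send while it receives.

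Node $k$ has an input $d_k$. The inputs are independent centered Gaussian variables with known variances $\Lambda_k$. A **relay** is a linear scheme with outputs $m_k$, where $m_0=d_0$ and $m_k-d_k$ is a linear function of what node $k$ has received. Its **residuals** are $\nu_k=m_{k-1}+d_k-m_k$, so that
$$m_k=\sum_{l=0}^kd_l-\sum_{l=1}^k\nu_l.\tag{6}$$
The relay has **precision** $\rho$ and **width** $W$ if the following hold for all choices of the $\Lambda_k$.

* **R1.** For each $k$, the variables $\nu_1,\dots,\nu_k,m_k$ are independent.
* **R2.** $\sum_k\operatorname{Var}\nu_k\le\rho^{-1}\sum_k\Lambda_k$.
* **R3.** There are fixed times $0=T_0\le\dots\le T_N$ such that node $k$ does not use $d_k$ before $T_k$ and transmits only in $[T_k,T_k+W]$.
* **R4.** The coefficients of node $k$ depend only on $\Lambda_0,\dots,\Lambda_k$, and $\operatorname{Var}\nu_k$ depends only on $\Lambda_0,\dots,\Lambda_{k-1}$.

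By R1 and (6), $\operatorname{Var}m_k\le\sum_{l\le k}\Lambda_l$. By R3, node $k$ knows $m_k$ at time $T_k+W$. We call $T_N+W$ the **duration**.

**Lemma 2.** *For $N=4^L$ and $\rho\ge16$ there is a relay of precision $\rho$ and duration at most $N(256L+36\rho)$.*

*Proof:* Put $N_i=4^i$ and $\rho_i=\max\{16,2^{i-L}\rho\}$, so that $\rho_i\le\rho_{i+1}\le2\rho_i$. We construct relays with $N_i$ hops, precision $\rho_i$ and width $W_i\le4N_i\rho_i$.

For $i=0$, node $0$ sends $d_0$ with length $W_0=\rho_0$. Node $1$ adds the conditional mean of $d_0$ to $d_1$, and $T_1=0$.

Suppose that the $i$th relay is given. Let $S$ be the total input variance and $E=8N_i\rho_{i+1}$. We first improve the precision in three steps.

1. Run the relay, obtaining $m_k$ and $\nu_k$.
2. Each node $k<N_i$ sends $m_k$ during $[T_k+W_i,T_k+W_i+E]$. Node $k\ge1$ knows $m_k-d_k=m_{k-1}-\nu_k$. It therefore obtains $\nu_k$ plus an independent error of variance at most $S/E$. Let $d_k'$ be the conditional mean of $\nu_k$ given this observation, and let $d_0'=0$.
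3. Run the relay again, delayed by $W_i+E$, with the inputs $d_k'$. Denote its outputs and residuals by $m_k'$ and $\nu_k'$.

The $d_k'$ are independent by R1. They are available in time because $T_{k-1}\le T_k$, and their total variance is at most $S/\rho_i$.

Take $m_k+m_k'$ as the new outputs. The new residuals are $(\nu_k-d_k')+\nu_k'$. The variables $m_k$, $\nu_l-d_l'$ and $d_l'$, for $l\le k$, are mutually independent. The second run up to node $k$ depends only on these $d_l'$ and on fresh noise. Hence R1 holds again. The total residual variance is at most $(N_i/E+\rho_i^{-2})S$, and the width is
$$W_{i+1}=2W_i+E\le4N_{i+1}\rho_{i+1}.$$

Now place four copies of the improved relay in series. Each copy starts when the preceding one ends, and their common node uses its output from one copy as its input to the next. That output is independent of all earlier residuals, so R1 is preserved. The input variance of each copy is at most that of the whole line. Thus R2 follows from
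$$4\left(\frac{N_i}{E}+\frac1{\rho_i^2}\right)\le\frac1{2\rho_{i+1}}+\frac1{4\rho_i}\le\frac1{\rho_{i+1}} .$$
Both operations preserve R3 and R4.

If $T^{(i)}$ denotes $T_{N_i}$ for the $i$th relay, then $T^{(i+1)}\le4(T^{(i)}+W_{i+1})$. Therefore
$$T^{(L)}/N\le16\sum_{i=1}^L\rho_i\le256L+32\rho .$$
Adding $W_L\le4N\rho$ gives the stated duration. ∎

### 3.2 Tracking control

Let every vertex have depth at most $D$, where $D\ge3$. Each follower uses only the arc to one neighbor of smaller depth, called its parent. Its control law depends only on its depth, on $D$ and on $\phi$. It is enough to describe one path, whose vertices we label by their depths $l=0,1,\dots$. Write $z_l$ and $w_l$ for the measurement and the noise of follower $l$.

Take the relay of Lemma 2 with
$$L=\max\{2,\lceil\log_4D\rceil\},\qquad \kappa=\sqrt L,\qquad \rho=148\kappa,$$
and let $\Theta=4^L(256L+36\rho)$ be the bound on its duration. Tune it to the variances
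$$\Lambda_l=74\kappa(1+\ell_l)\quad(1\le l\le D),\qquad \Lambda_l=0\quad\text{otherwise}.$$
Here $\ell_l$ is the variance that $\nu_l$ has for independent inputs with these variances. By R4 this is a valid recursive definition. The leader sends nothing, since $\Lambda_0=0$. By R2, $\sum_{l=1}^D\ell_l\le\frac12\sum_{l=1}^D(1+\ell_l)$, and hence
$$\sum_{l=1}^D(1+\ell_l)\le2D.\tag{7}$$
The true inputs will be dependent, and the tuned relay is used as a fixed linear map. Set
$$M=\tfrac12\log\kappa,\qquad P=6r\Theta/M.\tag{8}$$

**Data.** Define the epochs $I_0=[0,t_1)$ and $I_j=[t_j,t_{j+1})$ by $\tau(t_j)=(j-1)M$. Halves of an epoch are taken in clock length. On each epoch fix an orthonormal basis of the span of $\phi_1,\dots,\phi_r$ in $L^2(I_j)$. Let $\Pi$ be the orthogonal projection onto these spans, epoch by epoch.

For each basis function $q$, follower $l$ forms $d_l(q)=\int q\,dz_l$. In the first half of the next epoch these data, at most $r$ in number, are passed through the relay one after another. This gives outputs $m_l(q)$ and residuals $\nu_l(q)$. We write $\mathbf d_l=\sum_qd_l(q)q$, define $\mathbf m_l$ and $\boldsymbol\nu_l$ likewise, and put $\mathbf n_l=\sum_q(\int q\,dw_l)\,q$.

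**Estimator and control.** Let $\hat\eta_l^0=0$ and
$$\hat\eta_l^j=A_j(U_l-\mathbf m_l),\qquad A_jf=\Gamma(t_j)^{-1}\int_0^{t_j}\phi f\,ds\qquad(j\ge1).$$
This estimate is known at the midpoint of $I_j$. Let $\omega_j:I_j\to[0,1]$ be smooth, equal to $0$ on the first half and to $1$ near the end. The control is $u_l=\dot U_l$, where $U_l=0$ on $I_0$ and
$$U_l=\phi^T\big[(1-\omega_j)\hat\eta_l^{j-1}+\omega_j\hat\eta_l^{j}\big]+\sigma_l\quad\text{on }I_j .\tag{9}$$
The term $\sigma_l$ carries the transmissions.

**Transmissions.** A transmission of length $E$ is assigned an interval of clock length $\delta=3E/P$. By (8), $r$ runs of the relay fit into half an epoch. On this interval choose a smooth compactly supported $\psi$ with
$$\psi^2\le h,\qquad\int\psi\phi\,dt=0,\qquad\int\psi^2dt=\delta/3.\tag{10}$$
To obtain $\psi$, take a smooth compactly supported $\chi$ with $|\chi|\le0.95\sqrt h$ and $\int\chi^2\ge0.8\delta$. As $k\to\infty$, the energy of $\chi\sin kt$ tends to at least $0.4\delta$, and its moments against $\phi$ tend to zero. A uniformly small correction from a fixed finite-dimensional space of test functions removes these moments. Scaling down then gives (10).

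To send a scaled symbol $y$, follower $l-1$ sets $\sigma_{l-1}=\sqrt P\,y\psi$. Since $\omega_j=0$ on the interval and $\phi_1\equiv1$, follower $l$ can compute
$$\int\psi\,(U_l\,dt-dz_l)=\sqrt P\,\|\psi\|^2y-\int\psi\,dw_l .$$
This yields $y$ with an error of variance $1/E$, as required. By (10), $\Pi\sigma_l=0$, and the transmission errors are independent of each other and of the $\mathbf n_l$.

The data of $I_0$ and $I_1$ are treated differently. Each follower waits for its parent's output, adds its own datum, and sends the sum with a fixed amplitude that makes the error standard normal. The residuals of these two epochs are thus independent, with variance at most one.

All operations are linear, so the resulting protocol has the form (3).

**Error system.** We have $e_l=U_l-\phi^T\eta_l$, where $\eta_l=\theta-x_l(0)(1,0,\dots,0)^T$. Put $\mathbf f_l=\mathbf n_l-\boldsymbol\nu_l$. Since $\mathbf d_l=\Pi(e_l-e_{l-1})+\mathbf n_l$ and $e_0=0$, equation (6) gives
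$$\mathbf m_l=\Pi e_l+\sum_{i\le l}\mathbf f_i,\qquad\hat\eta_l^j=\eta_l-\sum_{i\le l}A_j\mathbf f_i\quad(j\ge1).$$
Define $\mathcal Lf=\phi^T[(1-\omega_j)A_{j-1}f+\omega_jA_jf]$ on $I_j$ for $j\ge2$. On $[t_2,\infty)$ we obtain
$$e_l=\sigma_l-\sum_{i\le l}\mathcal L\mathbf f_i,\qquad\mathbf d_l=\mathbf n_l-\Pi\mathcal L\mathbf f_l .\tag{11}$$

The next lemma is a block form of the recursive residual identity for least squares (Brown, Durbin & Evans, 1975).

**Lemma 3.** *For any $\kappa>1$, with $M=\frac12\log\kappa$, the operator $\mathcal L:L^2[0,\infty)\to L^2[t_2,\infty)$ satisfies $\|\mathcal L\|^2\le6\kappa$.*

*Proof:* Let $Q_j=\min_a\int_0^{t_j}(f-\phi^Ta)^2$. This sequence is nondecreasing and bounded by $\|f\|^2$. Put $y_j=f-\phi^TA_jf$ on $[t_j,t_{j+2})$. With norms taken on that interval,
$$Q_{j+2}-Q_j=\min_b\big\{b^T\Gamma(t_j)b+\|y_j-\phi^Tb\|^2\big\}.$$
By (4), $\|\phi^Tb\|^2\le(\kappa-1)b^T\Gamma(t_j)b$. The triangle and Cauchy–Schwarz inequalities then give $\|y_j\|^2\le\kappa(Q_{j+2}-Q_j)$.

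On $I_j$, the function $f-\mathcal Lf$ is a convex combination of $y_{j-1}$ and $y_j$. Hence its squared norm on $[t_2,\infty)$ is at most $\sum_j\|y_j\|^2\le2\kappa\|f\|^2$. Finally, $(1+\sqrt{2\kappa})^2\le6\kappa$. ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every leader (1) and every digraph in which vertex $0$ is globally reachable and all depths are at most $D$, with $D\ge3$, the control (9) achieves*
$$\mathbb E\,e_i(t)^2\le C\,r\,\frac{D\log D}{\log\log D}\;h(t)$$
*for all followers $i$, all $t\ge t_3$, all $\theta$ and all initial positions.*

*Proof:* For a family $\mathbf y=(\mathbf y_l)$ of random functions, write $\mathbf y\prec(\gamma_l)$ if
$$\mathbb E\Big(\sum_l\langle b_l,\mathbf y_l\rangle\Big)^2\le\sum_l\gamma_l\|b_l\|^2\quad\text{for all deterministic }b_l .$$
If $\mathbf y\prec(\gamma_l)$ and $\mathbf y'\prec(\gamma_l')$, then $\mathbf y\pm\mathbf y'\prec(2\gamma_l+2\gamma_l')$. Applying one operator to every component multiplies the bound by its squared norm. Also $\mathbf n\prec(1)$.

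We claim that, for every $J\ge2$,
$$\boldsymbol\nu\prec\big(2(1+\ell_l)\big)\quad\text{on }[0,t_J).\tag{12}$$
This holds for $J=2$. Suppose that it holds for $J$. Then
$$\mathbf f\prec\big(6(1+\ell_l)\big)\quad\text{on }[0,t_J).\tag{13}$$
On $[t_2,t_{J+1})$, the function $\mathcal L\mathbf f_l$ depends only on the restriction of $\mathbf f_l$ to $[0,t_J)$. Since $2+72\kappa(1+\ell_l)\le\Lambda_l$, equation (11) and Lemma 3 give
$$\mathbf d\prec(\Lambda_l)\quad\text{on }[t_2,t_{J+1}).\tag{14}$$

For each basis function $q$ of these epochs, the relay acts as $\nu(q)=\mathsf A\,d(q)+\mathsf B\,\xi(q)$, where $\xi(q)$ is the vector of standardized transmission errors. By R1 and the definition of $\ell_l$,
$$\mathsf A\operatorname{diag}(\Lambda_l)\mathsf A^T+\mathsf B\mathsf B^T=\operatorname{diag}(\ell_l).$$
Split $\sum_l\langle b_l,\boldsymbol\nu_l\rangle$, on $[0,t_{J+1})$, into the part due to the terms $\mathsf A\,d(q)$ and the part due to transmission errors, including those for $I_0$ and $I_1$. By (14) and the last identity, the second moments of the two parts add up to at most $\sum_l(1+\ell_l)\|b_l\|^2$. The second moment of their sum is at most twice this. So (12) holds for $J+1$, and (12)–(14) hold for all $J$.

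A symbol sent at a time $t\ge t_3$ is a linear function of one vector $d(q)$ and of transmission errors independent of it. By (14), $\mathbb E\,d(q)d(q)^T\preceq\operatorname{diag}(\Lambda_l)$. The symbol therefore has second moment at most one, and $\mathbb E\,\sigma_l(t)^2\le Ph(t)$.

For $t\in[t_j,t_{j+2})$, relations (13), (7) and (4) give
$$\mathbb E\Big(\phi(t)^T\sum_{i\le l}A_j\mathbf f_i\Big)^2\le12D\,\phi(t)^T\Gamma(t_j)^{-1}\phi(t)\le12\kappa D\,h(t).$$
By convexity and (11),
$$\mathbb E\,e_l(t)^2\le(2P+24\kappa D)\,h(t),\qquad t\ge t_3 .$$
Finally, $4^L\le6D$, $\Theta=O(DL)$ and $M=\frac14\log L$. Hence $2P+24\kappa D=O(rDL/\log L)$, which is the assertion. ∎

**Remark 1.** The same calculation shows that $\dot\phi(t)^T\hat\eta_l^j$ estimates the leader's velocity on $[t_j,t_{j+2})$ with mean square error at most $12\kappa D\,\dot\phi^T\Gamma^{-1}\dot\phi$. The constants have not been optimized, and no bound is imposed on the inputs $u_i$.

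**Corollary 1.** *Let vertex $0$ be globally reachable. If $h(t)\to0$, a linear protocol achieves $\mathbb E\,e_i(t)^2\to0$ for all $i$, all $\theta$ and all initial positions. If $h(t)\not\to0$, no causal protocol with a unique strong closed-loop solution, linear or not, does so.*

*Proof:* The first claim follows from Theorem 1. For the second, let $x_i(0)=0$ for all followers and draw $\theta$ from $N(0,I)$. The closed loop depends on $\theta$ only through the processes $\int_0^t\phi^T\theta\,ds-w_{i0}(t)$ on the $k$ arcs to the leader. Given these processes and all other noises up to time $t$, the position $x_0(t)$ is Gaussian with variance
$$\phi^T(I+k\Gamma)^{-1}\phi\ \ge\ \frac{h(t)}{k+1/\lambda_{\min}(\Gamma(t_1))}.$$
Tracking for every $\theta$ implies $e_i(t)\to0$ in probability under the prior. This forces the variance, and hence $h(t)$, to tend to zero. ∎

## 4 Performance limits of linear control

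### 4.1 Time-invariant topology

Fix $c>c^*$ and a linear protocol that satisfies (5) with a constant smaller than $c$. For a deterministic, locally square integrable perturbation $p=(p_{ij})_{(i,j)\in\mathcal E}$, let $X=X[p]$ solve
$$X_i(t)=\sum_j\int_0^tK_{ij}(t,s)\,(X_i-X_j+p_{ij})(s)\,ds,\qquad X_0=0 .$$
By uniqueness, $X_i[p](t)$ is the covariance of $x_i(t)$ with $\sum\int_0^tp_{jk}\,dw_{jk}$. Hence, for all $t$ beyond a time that does not depend on $p$,
$$X_i[p](t)^2\le c\,h(t)\int_0^t|p|^2ds.\tag{15}$$

**Lemma 4.** *For $\lambda:\mathcal V\to\mathbb R$ define $p^\lambda_{ij}=\lambda_ip_{ij}+(\lambda_j-\lambda_i)X_j[p]$. Then $X_i[p^\lambda]=\lambda_iX_i[p]$ for all $i$.*

*Proof:* We have $\lambda_iX_i-\lambda_jX_j+p_{ij}^\lambda=\lambda_i(X_i-X_j+p_{ij})$. So $(\lambda_iX_i)$ solves the equation for $p^\lambda$. ∎

The next lemma converts a delay in the network into a bound on $c$.

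**Lemma 5.** *Let $o$ be a follower, let $\mu:\mathcal V\to\mathbb R$ satisfy $\mu_0=0$ and $\mu_o=1$, and let $M>0$. Suppose that on every sufficiently late interval $[t',t'']$ of clock length $M$,*
$$X_o[p](t)^2\le e^{-M}c\,h(t)\,\|p\|^2,\qquad t\in[t',t''],\tag{16}$$
*whenever $p$ is supported in $[t',t'']$ and on arcs with $\mu_i\ne\mu_j$. Then*
$$r(e^{M/r}-1)\le9\,c\,M\,\mathcal D(\mu).\tag{17}$$

*Proof:* Changing $\theta$ by $a$ acts as the perturbation $p^a$ that equals $-\phi^Ta$ on the arcs to the leader and zero elsewhere. Write $X_i[p^a]=\beta_i^Ta$ for $i\ge1$, and put $\beta_0=\phi$ and $b_i=\beta_i-\phi$.

The change in $\mathbb E\,e_i$ is $b_i^Ta$. Applying (5) at $\theta=0$ and at the unit vectors gives $|b_i|^2=O(h)$. So there is $B>0$ such that, for large $t$,
$$|b_i(t)|^2\le Bh(t),\qquad\int_0^t|b_i|^2ds\le B(1+\tau(t)).$$
Set $\tilde\Gamma=\Gamma+B(1+\tau)I$. Then $\int_0^t(\beta_j^Ta)^2ds\le2a^T\tilde\Gamma(t)a$ for all $j$. By (4), $\tilde\Gamma(t'')\preceq e^M\tilde\Gamma(t')$.

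Fix $t\in[t',t'']$, and let $a=\tilde\Gamma(t')^{-1}\phi(t)$ and $H(t)=\phi(t)^Ta$. Lemma 4, applied to $p^a$ and $\mu$, gives
$$H(t)+b_o(t)^Ta=X_o[p](t),\qquad p_{ij}=(\mu_j-\mu_i)\beta_j^Ta .$$
The part of $p$ before $t'$ has squared norm at most $2\mathcal D(\mu)H$. The part in $[t',t'']$ has squared norm at most $2e^M\mathcal D(\mu)H$. Apply (15) to the first part and (16) to the second. Since $(b_o^Ta)^2\le hH/(1+\tau(t'))$, we get
$$H\le\Big(2\sqrt{2c\,\mathcal D(\mu)}+(1+\tau(t'))^{-1/2}\Big)\sqrt{hH}.$$
Thus $H(t)\le9c\,\mathcal D(\mu)h(t)$ on late intervals. Integrating over $t$ gives
$$\operatorname{tr}\big[\tilde\Gamma(t')^{-1}\tilde\Gamma(t'')\big]-r\le9cM\mathcal D(\mu)+\frac{rM}{1+\tau(t')}.$$

By the arithmetic–geometric mean inequality, the trace is at least $re^{\tilde M/r}$, where $\tilde M$ is the increment of $\log\det\tilde\Gamma$ on the interval. Since $\det\tilde\Gamma\ge\det\Gamma$, we have $\limsup\tilde M\ge M$ along consecutive intervals. This proves (17). ∎

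**Theorem 2.** *For each $r$ there is a number $D_r$ such that, for every leader (1) and every digraph in which vertex $0$ is globally reachable:*

*(a) if $D\ge D_r$, then* $\displaystyle c^*\ge\frac{D}{16\,r\Delta\log D}$;

*(b) if $R\ge D_r$, then* $\displaystyle c^*\ge\frac{R\log R}{80\,r\log\log R}$.

*Proof of (a):* We use an iteration of the type introduced by Lieb & Robinson (1972). Put $M=2r\log D$ and $c=(D-1)/(e^2\Delta M)$, and suppose that $c>c^*$. Let $o$ have depth $D$, and let $\mu$ equal $0$ at the leader and $1$ at all followers. Then $\mathcal D(\mu)\le\Delta$.

Let $p$ be supported on the arcs to the leader and in a late interval $[t',t'']$ of clock length $M$. Define $Y_k(t)$ as the maximum of $X_j[p](t)^2$ over the vertices $j$ of depth at least $k$. By (15), $Y_1\le ch\|p\|^2$.

Let $j$ have depth at least $k+1\ge2$, and apply Lemma 4 with $\lambda$ the indicator of $\{j\}$. Then $p^\lambda$ equals $-X_l$ on the arcs $(j,l)$, equals $X_j$ on the arcs $(l,j)$, and vanishes elsewhere. Every neighbor that $j$ measures has depth at least $k$. So (15) gives
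$$Y_{k+1}(t)\le c\,h(t)\,\Delta\int_{t'}^tY_k\,ds .$$
By induction, $Y_{k+1}(t)\le ch(t)\|p\|^2\,[c\Delta(\tau(t)-\tau(t'))]^k/k!$. In particular, on $[t',t'']$,
$$Y_D\le ch\|p\|^2\Big(\frac{e\,c\Delta M}{D-1}\Big)^{D-1}=e^{-(D-1)}ch\|p\|^2 .$$

For large $D$ this implies (16). Then (17) gives $r(D^2-1)\le9(D-1)/e^2$, which is false. Hence $c^*\ge c$, and (a) follows because $2e^2<16$.

*Proof of (b):* Take $o$ and $v$ from Lemma 1, and put
$$N=\lfloor R/4\rfloor,\qquad M=2r\log\log N,\qquad c=\frac{N\log N}{9M}.$$
Suppose that $c>c^*$. Let $\mu=\min\{v,2N\}/(2N)$, so that $\mathcal D(\mu)\le1/(2N)$. We shall verify (16). Fix a late time $t'$ and define $s_0=t',s_1,\dots$ by $\tau(s_J)=\tau(t')+J/c$.

*Step 1: undetected perturbations.* Let $\mathcal H_k$ be the Hilbert space of square integrable perturbations that are supported in $[t',\infty)$ and on the arcs having an endpoint with $v<2k$. Define
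$$\mathcal Z_k(J)=\{p\in\mathcal H_k:\ X_i[p](t)=0\text{ whenever }v_i\ge2k\text{ and }t\le s_J\}.$$
These subspaces are closed by (15). They decrease in $J$ and increase in $k$, and $\mathcal Z_k(0)=\mathcal H_k$.

Every perturbation considered in (16) lies in $\mathcal H_N$. Fix one, $\xi$, with $\|\xi\|=1$. For $k\ge N$, let $\xi_k(J)$ be the component of $\xi$ orthogonal to $\mathcal Z_k(J)$, and let $F_k(J)=\|\xi_k(J)\|^2$. Since $v_o\ge4N$, inequality (15) gives
$$X_o[\xi](t)^2=X_o[\xi_{2N}(J)](t)^2\le c\,h(t)F_{2N}(J),\qquad t'\le t\le s_J.\tag{18}$$

*Step 2: crossing one layer.* We show that, for $N\le k<2N$,
$$F_{k+1}(J)\le\sum_{l=1}^J\frac{J-l+1}{J-l+2}\,\big(F_k(l)-F_k(l-1)\big).\tag{19}$$
The increments $\delta_l=\xi_k(l)-\xi_k(l-1)$ are mutually orthogonal. They satisfy $\delta_l\in\mathcal Z_k(l-1)$ and $\|\delta_l\|^2=F_k(l)-F_k(l-1)$. Put
$$E_l=J-l+1,\qquad\zeta=\sum_{l=1}^J\frac{\delta_l}{1+E_l}.$$
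If $v_i\ge2k$ and $t\in[s_{j-1},s_j]$, only the terms with $l\le j$ contribute to $X_i[\zeta](t)$. The integral of $ch$ over this interval is one. Thus (15) yields
$$\int_{t'}^{s_J}X_i[\zeta]^2dt\le\sum_{l=1}^J\frac{E_l\|\delta_l\|^2}{(1+E_l)^2}\qquad(v_i\ge2k).\tag{20}$$

Let $\lambda=2k+2-\min\{\max\{v,2k+1\},2k+2\}$. By Lemma 1, $\mathcal D(\lambda)\le1$, and $\lambda=1$ at both ends of every arc of $\mathcal H_k$. Also $\lambda_i=0$ if $v_i\ge2k+2$. Therefore, up to time $s_J$,
$$\zeta^\lambda=\zeta+\zeta',\qquad\zeta'_{ij}=(\lambda_j-\lambda_i)X_j[\zeta].$$
Set $\zeta'=0$ after $s_J$. On an arc where $\zeta'\ne0$, both ends have $v\ge2k$ and one end has $v<2k+2$. Hence $\zeta'$ lies in $\mathcal H_{k+1}$ and is orthogonal to $\mathcal H_k$, and $\|\zeta'\|^2$ is at most the right side of (20).

By Lemma 4, $\zeta+\zeta'\in\mathcal Z_{k+1}(J)$. The vector $\xi-\xi_k(J)$ belongs to this subspace as well. Since $F_{k+1}(J)$ is the squared distance from $\xi$ to the subspace,
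$$F_{k+1}(J)\le\|\xi_k(J)-\zeta\|^2+\|\zeta'\|^2\le\sum_{l=1}^J\frac{E_l^2+E_l}{(1+E_l)^2}\,\|\delta_l\|^2 .$$
This is (19).

*Step 3: crossing $N$ layers.* Let $\gamma=N^{-1/2}$ and $\hat F_k=\gamma\sum_{J\ge0}(1-\gamma)^JF_k(J)$. Then $\hat F_N\le1$. Since $F_k$ is nondecreasing, $(1-\gamma)^JF_k(J)\le\hat F_k$. The right side of (19) is a convolution, so $\hat F_{k+1}\le\vartheta\hat F_k$, where
$$\vartheta=\gamma\sum_{a\ge0}(1-\gamma)^a\frac{a+1}{a+2}=1-\gamma\sum_{a\ge0}\frac{(1-\gamma)^a}{a+2}\le1-\gamma\Big(\log\frac1\gamma-1\Big).$$
Take $J=\lceil cM\rceil$. For large $N$ we have $J\le\frac18N\log N$, and so
$$F_{2N}(J)\le\exp\Big\{2\gamma J-\sqrt N\big(\tfrac12\log N-1\big)\Big\}\le e^{-\sqrt N}\le e^{-M}.$$

By (18), condition (16) holds. Then (17) gives $r(\log^2N-1)\le\frac12\log N$, which is false. Hence $c^*\ge N\log N/(18r\log\log N)$, and (b) follows for large $R$. ∎

**Remark 2.** Inequality (19) says that each layer delays information at least as much as a random delay that exceeds $a$ steps with probability $1/(a+2)$. A sum of $N$ such delays has order $N\log N$. This explains the logarithm in the duration of the relay of Lemma 2.

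**Corollary 2.** *Fix $r$. If the undirected graph underlying $\mathcal G$ is a tree and vertex $0$ is globally reachable, then*
$$c^*=\Theta\!\left(\frac{D\log D}{\log\log D}\right)\quad\text{as }D\to\infty,$$
*uniformly in the tree and in the leader. For fixed $k$, the order is likewise $n\log n/\log\log n$ for any platoon in which follower $i$ measures agent $i-1$ and any set of agents $j$ with $|i-j|\le k$.*

*Proof:* On a tree, $R\ge D/2$. For the platoon, $D\le n$, and Dirichlet's principle with $\lambda_i=i/n$ gives $R\ge1/\mathcal D(\lambda)\ge n/(2k^3)$. Apply Theorems 1 and 2(b). ∎

### 4.2 Time-varying topology

Suppose now that arcs are switched on and off by a deterministic signal, which may be known to the designer. Define $c^*$ by (5) as before.

**Corollary 3.** *If vertex $0$ is globally reachable in the union of the digraphs, Theorem 2 holds with the values $D$, $\Delta$ and $R$ of the union. If a spanning tree of depth at most $D$, with $D\ge3$ and all arcs directed toward the leader, is present at all times, Theorem 1 holds as well.*

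*Proof:* A linear protocol for the switched network is a linear protocol for the union whose kernel $K_{ij}(t,s)$ vanishes when the arc $(i,j)$ is absent at time $s$. The control (9) uses only the arcs of one tree. ∎

## 5 Examples

We first evaluate $h$ for some leaders.

| Leader | $\phi(t)^T$ | $h(t)$ |
|---|---|---|
| Example of Hu & Feng (2010), $\alpha=1/(t+1)$ | $(1,\log(t+1))$ | $\sim2/t$ |
| Unknown constant velocity | $(1,t)$ | $4/t$ |
| Polynomial of degree $r-1$ | $(1,t,\dots,t^{r-1})$ | $r^2/t$ |
| Exponential growth | $(1,e^t)$ | $\to2$ |

The first three leaders can be tracked at rate $1/t$ whenever vertex $0$ is globally reachable. The second corresponds to $\alpha\equiv1$, which is not square integrable. The fourth cannot be tracked with vanishing error, and Theorems 1 and 2 bound its best limiting error under linear control.

Next, consider a cubic grid in three dimensions with two-way sensing and the leader at a corner. Its resistance $R$ stays bounded as the grid grows, yet $c^*=D^{1+o(1)}$ for fixed $r$. So effective resistance alone does not determine the tracking error.

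The last example shows that Theorem 2(a) is sharp. It uses redundancy in the manner of von Neumann's (1956) multiplexing.

**Theorem 3.** *For every sufficiently large $D$ there is a digraph of depth $D$ and degree $4$, with vertex $0$ globally reachable, such that $c^*\le C'rD/\log D$ for every leader (1). The constant $C'$ is absolute.*

*Proof:* Let $g=\lceil2\log_2D\rceil$. The vertices of depth $k\le g$ are the binary words of length $k$, and each follower among them measures the word obtained by deleting its last letter. For $g<k\le D$, the vertices of depth $k$ are the words $b_1\dots b_g$. Each of them measures the words $0b_1\dots b_{g-1}$ and $1b_1\dots b_{g-1}$ of depth $k-1$. We call the followers of depth greater than $g$ *deep*.

Let $\mathsf S$ be the matrix, indexed by the followers, that averages over neighbors, with the leader contributing zero. Put $\mathsf G=(I-\mathsf S)^{-1}=\sum_{s\ge0}\mathsf S^s$. Row $i$ of $\mathsf S^s$ is supported on the vertices whose depth is smaller than that of $i$ by $s$. Its squared norm is at most one, and equals $2^{-\min\{s,g\}}$ if these vertices are deep. Hence, in each row of $\mathsf S^s\mathsf G$:

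* the squares of the deep entries add up to at most $3$, and to at most $1/D$ if $s\ge g$;
* the squares of the other entries add up to at most $g$.

Use the construction of Section 3.2 with $\kappa=D^{1/4}$, $\Theta=13D$, and $M,P$ given by (8). Let $d_i(q)$ be the average of $\int q\,dz_{ij}$ over the neighbors of $i$. Then $\mathbf d=(I-\mathsf S)\Pi e+\mathbf n$, where the coefficients of $\mathbf n$ are independent with variance at most one.

In all epochs, replace the relay by the following one. Every transmitted number is divided by $D^{1/4}$, so that a transmission of length $E$ has error variance $\sqrt D/E$. In an *update*, follower $i$ sets $m_i$ equal to $d_i$ plus the average of the values received from its neighbors.

1. Update the followers depth by depth. Use length $12$ for deep receivers and length $\sqrt D$ for the others.
2. Perform $g$ rounds in which all followers update simultaneously, with length $\sqrt D$.

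The duration is at most $12D+2g\sqrt D\le\Theta$.

After step 1, $m=\mathsf Gd+\mathsf G\varepsilon$. The errors $\varepsilon_i$ are independent, with variance at most $\sqrt D/12$ for deep $i$ and at most one otherwise. Each round of step 2 applies $\mathsf S$ to $m-\mathsf Gd$ and adds fresh errors of variance at most one. So each entry of $m-\mathsf Gd$, once computed, has variance at most $\sqrt D/4+2g$. At the end its variance is at most $1+2g$.

Consequently $\mathbf m_i=\Pi e_i+\mathbf f_i$, where the coefficients of $\mathbf f_i$ are independent and centered, with variance at most $(g+3)+(1+2g)\le4g$. As in (11), $e_i=\sigma_i-\mathcal L\mathbf f_i$ on $[t_2,\infty)$, and $\mathbb E(\mathcal L\mathbf f_i)^2\le4g\kappa h$.

By Lemma 3, the coefficients of $\mathsf G\mathbf d=\Pi e+\mathsf G\mathbf n$ on these epochs have variance $O(g\kappa)=o(\sqrt D)$. Thus, for large $D$, every scaled symbol sent after $t_3$ has second moment at most one. It follows that
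$$c^*\le2P+8g\kappa,\qquad P=\frac{624\,rD}{\log D},$$
which proves the theorem. ∎

## 6 Conclusions

We have studied the best accuracy of linear leader-following control under noisy relative measurement, for leaders with finitely many unknown parameters that enter linearly. For a fixed number of parameters, the optimal error on a bounded-degree digraph is that of a single direct observer multiplied by a factor between the orders $D/\log D$ and $D\log D/\log\log D$. Both orders occur, and the larger one is exact on trees and platoons.

The lower bounds concern deterministic linear protocols and the error at each large time. They do not cover nonlinear or randomized protocols, or time-averaged error. The sharp dependence on $r$, and an upper bound for switching networks without a persistent tree, are not determined here.
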